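# On the Probability That the Adaptive LASSO Selects the True Model in Stationary and Nonstationary Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limiting probability that the conservatively tuned Adaptive LASSO selects exactly the right variables in a Dickey–Fuller regression with any fixed number of lags. We prove that partial correlation among the irrelevant lags always lowers this probability, for every value of the tuning parameter. For selection by t-ratios the effect of correlation is known to be the opposite. Hence, at a common threshold, the Adaptive LASSO is asymptotically never more likely to find the true model than ordinary t-tests.

The result rests on a new Gaussian inequality. If $Z\sim N_q(0,\Omega^{-1})$, then $\max_j Z_j(\Omega Z)_j$ is stochastically larger than the maximum of $q$ independent $\chi^2_1$ variables, and strictly so unless $\Omega$ is diagonal. A noncentral version gives finite sample bounds for the Adaptive LASSO and the nonnegative garrote under every design of full rank.

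*Keywords:* Adaptive LASSO, conservative model selection, autoregression, unit root, Gaussian inequality, Šidák's inequality.

*AMS classification:* 62J07, 62M10, 60E15. *JEL classification:* C13, C22, C52.

## 1. Introduction

The LASSO of Tibshirani (1996) can fail to select the right variables when the regressors are strongly correlated. Zou (2006) introduced the Adaptive LASSO to remove this defect, and Kock (2012, 2016) established its oracle property in autoregressions with and without a unit root. The oracle property requires a diverging tuning parameter, and this destroys power against local alternatives. Kock therefore also studied conservative tuning, under which the tuning parameter has a finite limit. Irrelevant variables are then removed only with some probability. Kock (2012) finds this probability for an AR(1), and notes in his footnote 6 that it appears hard to obtain once lagged differences are present.

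Explicit selection probabilities are available when the estimator has a closed form. Pötscher and Schneider (2009) give them for orthogonal regressors. Reichold and Schneider (2026) give them for a single local-to-unity regressor, as part of a general asymptotic theory for cointegrating regressions. For correlated regressors, Amann and Schneider (2023) obtain limits and confidence regions under consistent tuning. In high dimensions, van de Geer et al. (2011) derive upper bounds on the number of false selections which favor thresholding over the Adaptive LASSO, but upper bounds do not rank the procedures themselves.

This leaves a basic question. The Adaptive LASSO is used in time series because it tolerates dependence among the regressors. Does that dependence help or hurt its chance of finding the true model? For t-ratios the answer has been known since Šidák (1967): dependence can only help. We know of no corresponding result for the Adaptive LASSO.

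We study the question in the Dickey–Fuller regression

$$\Delta y_t=\rho^*y_{t-1}+\sum_{j=1}^p\beta_j^*\Delta y_{t-j}+\epsilon_t .\tag{1}$$

Our results are the following. (i) We obtain the limiting probability of selecting the true model, with and without a unit root. (ii) We prove that it is largest exactly when the irrelevant lags are uncorrelated given the relevant regressors. Thus the formula for orthogonal designs is a sharp upper bound for all designs, while for t-ratios it is a lower bound. (iii) We give a finite sample version which also covers nonzero coefficients. (iv) We show that the gap between the two procedures can be arbitrarily close to one, even for a stationary AR(1).

Section 2 fixes the notation and Section 3 states the results for autoregressions. Section 4 presents the underlying Gaussian inequality, Section 5 quantifies the loss from correlation, and Section 6 concludes. The Appendix contains the proofs.

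## 2. Setup and Notation

Write $\theta=(\theta_0,\dots,\theta_p)'=(\rho,\beta')'$. Let $X=(X_0,\dots,X_p)$ be the $T\times(p+1)$ regressor matrix of (1) and $\hat\theta_I$ the least squares estimator. The Adaptive LASSO $\hat\theta$ minimizes

$$\|\Delta y-X\theta\|^2+2\lambda_T\sum_{j=0}^p\frac{|\theta_j|}{|\hat\theta_{I,j}|}.\tag{2}$$

Apart from the factor 2, this is the estimator of Kock (2012, Section 5). We assume conservative tuning:

$$\lambda_T/\sigma^2\to\lambda\in(0,\infty)\quad\text{in probability},\qquad \sigma^2=E\epsilon_t^2 .$$

The true model is $\mathcal M_0=\{j:\theta_j^*\ne0\}$ and the selected model is $\hat{\mathcal M}=\{j:\hat\theta_j\ne0\}$. Our benchmark is $\hat{\mathcal M}_t=\{j:t_j^2>\lambda\}$, where $t_j$ is the usual t-ratio of $\hat\theta_{I,j}$. The two rules are calibrated alike: if $X'X$ is diagonal and $\lambda_T=\lambda\hat\sigma^2$, they select the same model.

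The errors are i.i.d. with mean zero, $\sigma^2>0$ and finite fourth moment. Put $\beta^*(x)=1-\sum_j\beta_j^*x^j$. We call (1) *nonstationary* if $\rho^*=0$ and all roots of $\beta^*(x)$ lie outside the unit circle. We call it *stationary* if all roots of $(1-x)\beta^*(x)-\rho^*x$ do.

### 2.1. Notation

Let $q\ge1$ be the number of irrelevant lagged differences. Regress these, in the population, on the relevant regressors, which include $y_{t-1}$ only in the stationary case. Let $\Omega$ be the $q\times q$ covariance matrix of the residuals. It is positive definite. For $Z\sim N_q(0,\Omega^{-1})$ define

$$\Pi_{AL}=P\big(|Z_j(\Omega Z)_j|\le\lambda\text{ for all }j\big),\qquad 
\Pi_t=P\big(Z_j^2\le\lambda(\Omega^{-1})_{jj}\text{ for all }j\big).$$

$F$ is the $\chi^2_1$ distribution function. $F_{DF}$ is the continuous distribution function of the squared Dickey–Fuller variable $\tau^2=(\int_0^1W\,dW)^2/\int_0^1W^2$, where $W$ is a standard Wiener process. The norm $\|\cdot\|$ is Euclidean and $\Rightarrow$ denotes weak convergence.

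## 3. Selection results

We treat the unit root case first.

**Theorem 1** (Exact selection under nonstationarity). *Let (1) be nonstationary. Then*

1. *Limits:* $P(\hat{\mathcal M}=\mathcal M_0)\to F_{DF}(\lambda)\Pi_{AL}$ *and* $P(\hat{\mathcal M}_t=\mathcal M_0)\to F_{DF}(\lambda)\Pi_t$.
2. *Comparison:* $\Pi_{AL}\le F(\lambda)^q\le\Pi_t$.
3. *Equality:* $\Pi_{AL}=F(\lambda)^q$ *if and only if $\Omega$ is diagonal.*

The decision about the unit root is asymptotically independent of the choice of lags, and it is the same for both procedures. All of the difference between them comes from the lagged differences. Under stationarity $y_{t-1}$ is retained with probability tending to one, so the Dickey–Fuller factor disappears.

**Theorem 2** (Exact selection under stationarity). *Let (1) be stationary. Then*

1. *Limits:* $P(\hat{\mathcal M}=\mathcal M_0)\to\Pi_{AL}$ *and* $P(\hat{\mathcal M}_t=\mathcal M_0)\to\Pi_t$.
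2. *Comparison:* $\Pi_{AL}\le F(\lambda)^q\le\Pi_t$.
3. *Equality:* $\Pi_{AL}=F(\lambda)^q$ *if and only if $\Omega$ is diagonal.*

In both theorems the limits follow from the first order conditions, and $F(\lambda)^q\le\Pi_t$ is Šidák's inequality. The main content is the bound $\Pi_{AL}\le F(\lambda)^q$, which involves no unknown parameter besides $q$. For instance, take seven irrelevant lags and the threshold of a 5% test, so that $F(\lambda)=0.95$. The limiting probability that the Adaptive LASSO finds the true model is then below $0.70$ in every autoregression covered by the theorems.

## 4. Finite sample and local analysis

The upper bound is a special case of the following result, which is the main theorem of the paper.

**Theorem 3** (Gaussian inequality). *Let $\Omega$ be a positive definite $q\times q$ matrix, let $Z\sim N_q(\mu,\Omega^{-1})$ and let $\lambda>0$. Then*

$$P\big(Z_j(\Omega Z)_j\le\lambda\text{ for all }j\big)\le F(\lambda)^q\exp\Big(-\tfrac12e^{-\lambda/2}\,\mu'\Omega\mu\Big).\tag{3}$$

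*Equality holds if and only if $\mu=0$ and $\Omega$ is diagonal.*

Sets of the form $\{z:z_j(\Omega z)_j\le\lambda\text{ for all }j\}$ appear in Amann and Schneider (2023) as confidence regions. They are not convex in general. This separates (3) from comparison results for maxima of linear forms, such as those of Šidák (1967), Berk et al. (2013) and Mulgund (2026).

The inequality is also not a consequence of negative dependence, because it fails badly if just two constraints are dropped. Let $\xi_1,\dots,\xi_{q-2},\eta_1,\eta_2$ be independent standard normal. The linear forms

$$Z_j=\xi_j+\eta_1+\eta_2,\qquad Z_j^*=\xi_j+\eta_1-\eta_2,\qquad j\le q-2,$$

satisfy $EZ_iZ_j^*=\delta_{ij}$. Completing them to dual bases gives a vector $Z\sim N_q(0,\Omega^{-1})$ with $Z^*=\Omega Z$. For $j\le q-2$ we have $Z_jZ_j^*=(\xi_j+\eta_1)^2-\eta_2^2$. Restricting $\eta_1$ to be near zero and $\eta_2^2$ to be just below $\lambda$ shows that these $q-2$ products all lie in $[-\lambda,\lambda]$ with probability at least $F(2\lambda)^qe^{-o(q)}$. A proof must therefore use all $q$ constraints together.

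Our proof writes $Z_j(\Omega Z)_j=a_j^2-b_j^2$. It bounds the $q$-dimensional integral by a product of weighted lengths of plane curves in the metric $da^2-db^2$. The longest curve is then estimated by means of hyperbolic rotations, which preserve both the metric and the constraint.

**Corollary 1.** *Let $y=X_{(1)}\alpha+X_{(2)}\beta+\epsilon$ with $\epsilon\sim N(0,\sigma^2I)$, $\beta\in\mathbb R^q$ and a nonrandom design of full column rank. Let $\hat\beta$ be the Adaptive LASSO with $\lambda_T=\lambda\sigma^2$ and $\alpha$ unpenalized or absent. Let $\tilde X_{(2)}$ be the residual of $X_{(2)}$ on $X_{(1)}$. Then*

$$P(\hat\beta=0)\le F(\lambda)^q\exp\Big(-\frac{e^{-\lambda/2}\|\tilde X_{(2)}\beta\|^2}{2\sigma^2}\Big).$$

*The same bound holds for the nonnegative garrote of Breiman (1995), which minimizes the same criterion subject to $\beta_j\hat\beta_{I,j}\ge0$ for all $j$.*

The corollary has two consequences. First, let $\beta=0$ and $q\to\infty$ along any sequence of designs. Then $P(\hat\beta=0)\to1$ requires $q(1-F(\lambda))\to0$, that is,

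$$\lambda-2\log q+\log\log q\to\infty .$$

For orthogonal designs this condition is also sufficient. No pattern of correlation permits a smaller tuning parameter.

Second, the probability of missing a local alternative entirely decays exponentially in its noncentrality, uniformly over designs. The t-ratios have no such guarantee, since nearly collinear regressors can be jointly significant and individually insignificant. The ranking in Section 3 thus concerns exact selection at fixed parameters. It is not a ranking of local power.

## 5. The size of the loss

Let $V=\Omega_{11}(\Omega^{-1})_{11}\ge1$. In terms of the standard normal vector $\xi=\Omega^{1/2}Z$, the quadratic form $Z_1(\Omega Z)_1$ has eigenvalues $(1\pm\sqrt V)/2$ and otherwise zeros. When $q=2$ the two products sum to $\|\xi\|^2$. The larger of their absolute values is therefore $\frac12\|\xi\|^2(1+\sqrt V|\cos2\vartheta|)$, with $\vartheta$ a uniform angle independent of $\|\xi\|$. Hence

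$$\Pi_{AL}=1-\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{\lambda}{1+\sqrt V\cos s}\Big)ds .$$

This falls from $F(\lambda)^2$ to zero as $V$ rises from one to infinity.

Large values of $V$ arise naturally in (1), because differencing a stationary series makes its lags collinear.

**Theorem 4.** *Let $\beta^*=0$, so that $q=p$.*

1. *If $\rho^*=0$, then $\Pi_{AL}=\Pi_t=F(\lambda)^p$.*
2. *If $\rho^*\in(-2,0)$, then $V=1+(p-1)\rho^{*2}$. If moreover $\rho^*$ is fixed and $p\to\infty$ with $\lambda\ge2\log p$ and $\lambda=o(\sqrt p)$, then $\Pi_t\to1$ and $\Pi_{AL}\to0$.*

In part 2 the limit in $p$ is taken after the limit in $T$. A tuning parameter of order $\log p$ removes all superfluous lags from a random walk. For a stationary AR(1), the Adaptive LASSO needs one of order at least $\sqrt p$.

## 6. Conclusion

Under conservative tuning, partial correlation among the irrelevant lags always reduces the limiting probability that the Adaptive LASSO selects the true model. The orthogonal design is the best case for the Adaptive LASSO and the worst case for t-ratios. This holds for every number of lags and every threshold, with or without a unit root.

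The results concern least squares weights with exponent one and a tuning parameter with a nonrandom limit. Other exponents and tuning by cross-validation or BIC are not covered.

## 7. Appendix

**Proof of Theorems 1 and 2.** Let $S_T=\sqrt T\,I$ under stationarity and $S_T=\mathrm{diag}(T,\sqrt T,\dots,\sqrt T)$ under nonstationarity. We use the standard joint limit (Chan and Wei, 1988; Hamilton, 1994, Chapters 8 and 17)

$$(A_T,B_T):=(S_T^{-1}X'XS_T^{-1},\,S_T^{-1}X'\epsilon)\Rightarrow(A,B),\qquad \hat\sigma^2\to\sigma^2\text{ in probability}.$$

Under stationarity, $A$ is the covariance matrix of the regressors and $B\sim N(0,\sigma^2A)$. Under nonstationarity, with $\psi=1/\beta^*(1)$ and $\Sigma$ the covariance matrix of the lagged differences,

$$A=\begin{pmatrix}\sigma^2\psi^2\int W^2&0\\0&\Sigma\end{pmatrix},\qquad B=\begin{pmatrix}\sigma^2\psi\int W\,dW\\ \tilde B\end{pmatrix},$$

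where $\tilde B\sim N(0,\sigma^2\Sigma)$ is independent of $W$. With probability tending to one, $X$ has full rank and no $\hat\theta_{I,j}$ vanishes. We work on this event.

Write $R=\mathcal M_0$ and let $N$ be its complement. Let $\check\theta$ minimize (2) subject to $\theta_N=0$. The first order conditions give

$$|X_j'(\Delta y-X\check\theta)|\le\lambda_T/|\hat\theta_{I,j}|=O_p(1),\qquad j\in R.$$

Every index in $R$ is scaled by $\sqrt T$, so

$$u_T:=\sqrt T(\check\theta_R-\theta_R^*)=A_{T,RR}^{-1}B_{T,R}+o_p(1).$$

In particular, no entry of $\check\theta_R$ vanishes, with probability tending to one. By strict convexity, $\hat\theta_N=0$ if and only if $\hat\theta=\check\theta$. This in turn holds if and only if

$$|\hat\theta_{I,j}\,X_j'(\Delta y-X\check\theta)|\le\lambda_T\quad\text{for all }j\in N.\tag{4}$$

The scaling factors cancel in each product in (4), which equals $(A_T^{-1}B_T)_j\,(B_{T,N}-A_{T,NR}u_T)_j$. Put

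$$U=(A^{-1}B)_N,\qquad \bar A=A_{NN}-A_{NR}A_{RR}^{-1}A_{RN}.$$

Block inversion gives $B_N-A_{NR}A_{RR}^{-1}B_R=\bar AU$. The products therefore converge jointly to $U_j(\bar AU)_j$, $j\in N$.

Under stationarity, $\bar A=\Omega$ and $U=\sigma Z$ with $Z\sim N(0,\Omega^{-1})$. The limits are then $\sigma^2Z_j(\Omega Z)_j$. Under nonstationarity, $\bar A=\mathrm{diag}(A_{00},\Omega)$. The lags have the same limits, and $j=0$ contributes the independent limit $B_0^2/A_{00}=\sigma^2\tau^2$. None of these variables has an atom, so the stated limits of $P(\hat{\mathcal M}=\mathcal M_0)$ follow.

The squared t-ratios diverge in probability on $R$. On $N$ they converge jointly to $Z_j^2/(\Omega^{-1})_{jj}$ and, under nonstationarity, to $\tau^2$ for $j=0$. This completes part 1.

Šidák (1967) proved that $P(|Z_j|\le c_j\text{ for all }j)\ge\prod_jP(|Z_j|\le c_j)$ for every centered Gaussian vector. Hence $\Pi_t\ge F(\lambda)^q$. Theorem 3, which is proved below independently, gives $\Pi_{AL}\le F(\lambda)^q$, strictly if $\Omega$ is not diagonal. If $\Omega$ is diagonal, the products are independent $\chi_1^2$ variables and equality holds. ∎

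The proof of Theorem 3 needs three lemmas. The scaling in Lemma 1 is of the kind used by Gurvits and Samorodnitsky (2002). Lemma 2 adapts the change of variables in the proof of the Brascamp–Lieb inequality by Barthe (1998). The view of the graph of a monotone map as a spacelike surface is found in Kim et al. (2010).

**Lemma 1.** *For every positive definite $\Omega$ there is a positive diagonal matrix $\Lambda$ such that $\bar\Omega=\Lambda\Omega\Lambda$ satisfies*

$$\det(D_1+D_2\bar\Omega)\ge\det(I+\bar\Omega)\sqrt{\det(D_1D_2)}\tag{5}$$

*for all positive diagonal matrices $D_1,D_2$.*

*Proof.* For positive $D=\mathrm{diag}(d_1,\dots,d_q)$, expansion in principal minors gives

$$h(D):=\frac{\det(D+\Omega)}{\sqrt{\det D}}=\sum_{S\subseteq\{1,\dots,q\}}\det\Omega_{SS}\prod_{j\notin S}d_j^{1/2}\prod_{j\in S}d_j^{-1/2}.$$

All terms are positive. The term with $S=\{j:d_j<1\}$ shows that $h(D)\ge c\exp(\frac12\sum_j|\log d_j|)$ for some $c>0$. So $h$ has a minimizer $D_0$. With $\Lambda=D_0^{-1/2}$,

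$$\frac{\det(D+\bar\Omega)}{\sqrt{\det D}}=\frac{h(D_0D)}{\sqrt{\det D_0}},$$

which is smallest at $D=I$. Take $D=D_2^{-1}D_1$ and use $\det(D_1+D_2\bar\Omega)=\det D_2\,\det(D+\bar\Omega)$. ∎

Fix $\lambda>0$ and put

$$k=\sqrt\lambda,\qquad v=1-e^{-\lambda/2}=\int_0^kae^{-a^2/2}da,\qquad \omega=\frac1{2v}-\frac12>0.$$

For $\ell\in\mathbb R$ define

$$f_\ell(a,b)=e^{\ell a-a^2/2-\omega b^2}\,\mathbf 1\{a^2-b^2\le\lambda\},\qquad 
L(\ell)=\sup_b\int_{\mathbb R}f_\ell(a,b(a))\sqrt{1-b'(a)^2}\,da .$$

The supremum is over all 1-Lipschitz functions $b:\mathbb R\to\mathbb R$, and it is finite.

**Lemma 2.** *Let $\Omega$ be positive definite and satisfy (5) in place of $\bar\Omega$. Put $M=(I-\Omega)(I+\Omega)^{-1}$. Then, for all $\ell_1,\dots,\ell_q\in\mathbb R$,*

$$\int_{\mathbb R^q}\prod_{j=1}^qf_{\ell_j}\big(a_j,(Ma)_j\big)\,da\le\prod_{j=1}^qL(\ell_j).$$

*Proof.* We first construct a function on the plane for each $j$. Write $f=f_{\ell_j}$ and let

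$$G(a,b)=\sup\Big\{\int_{-\infty}^af(s,c(s))\sqrt{1-c'(s)^2}\,ds:\ c\text{ is 1-Lipschitz},\ c(a)=b\Big\}.$$

Then $0\le G\le L(\ell_j)$. Prolonging a curve by a line segment shows that, for $|r|\le1$ and $h>0$,

$$G(a+h,b+rh)\ge G(a,b)+\sqrt{1-r^2}\int_0^hf(a+s,b+rs)\,ds.\tag{6}$$

Introduce the coordinates $z=a+b$ and $w=a-b$. By (6) with $r=\pm1$, $G$ is nondecreasing in each of them, and hence Lebesgue measurable.

Convolve $G$ and $f$ with a smooth probability density supported in the disc of radius $\delta$. The resulting smooth functions $G^\delta$ and $f^\delta$ again satisfy (6). Letting $h\downarrow0$ gives

$$(1+r)\,\partial_zG^\delta+(1-r)\,\partial_wG^\delta\ge\sqrt{1-r^2}\,f^\delta .$$

The function $H_j(z,w)=G^\delta+\delta(\arctan z+\arctan w)$ satisfies the same inequality, and both of its partial derivatives are positive. At each point, choose $r\in(-1,1)$ so that $(1+r)\partial_zH_j=(1-r)\partial_wH_j$. This yields

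$$2\sqrt{\partial_zH_j\,\partial_wH_j}\ge f_{\ell_j}^\delta .\tag{7}$$

The range of $H_j$ lies in an interval of length $L(\ell_j)+2\pi\delta$.

Now define $\Psi:\mathbb R^q\to\mathbb R^q$ by $\Psi_j(z)=H_j(z_j,(\Omega z)_j)$. If $z\ne\tilde z$, then $(z-\tilde z)'\Omega(z-\tilde z)>0$. So for some $j$ the numbers $(z-\tilde z)_j$ and $(\Omega(z-\tilde z))_j$ are both positive or both negative, and then $\Psi_j(z)\ne\Psi_j(\tilde z)$. Thus $\Psi$ is injective.

The Jacobian matrix of $\Psi$ is $D_1+D_2\Omega$, with $D_1=\mathrm{diag}(\partial_zH_j)$ and $D_2=\mathrm{diag}(\partial_wH_j)$. When $w=\Omega z$ we have $a=\frac12(I+\Omega)z$ and $b=\frac12(I-\Omega)z=Ma$. By (5) and (7),

$$\det(D_1+D_2\Omega)\ge\det\Big(\frac{I+\Omega}2\Big)\prod_jf_{\ell_j}^\delta\big(a_j,(Ma)_j\big).$$

Integrating over $z$ and using $da=\det(\frac12(I+\Omega))\,dz$, we obtain

$$\int\prod_jf_{\ell_j}^\delta\big(a_j,(Ma)_j\big)\,da\le\mathrm{vol}\,\Psi(\mathbb R^q)\le\prod_j\big(L(\ell_j)+2\pi\delta\big).$$

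Each $f_\ell$ is continuous off the hyperbola $a^2-b^2=\lambda$. Since $a_j^2-(Ma)_j^2=z_j(\Omega z)_j$ is a nonconstant polynomial, it differs from $\lambda$ almost everywhere. Let $\delta\downarrow0$ and apply Fatou's lemma. ∎

**Lemma 3.** *For every $\ell\in\mathbb R$, $L(\ell)\le\sqrt{2\pi}\,F(\lambda)\,e^{v\ell^2/2}$. The inequality is strict if $\ell\ne0$.*

*Proof.* Put $e_\ell(a)=e^{\ell a-a^2/2}$. For a 1-Lipschitz function $b$ on $[0,\infty)$ let

$$g_b(a)=e^{-\omega b(a)^2}\sqrt{1-b'(a)^2}\;\mathbf 1\{a^2-b(a)^2\le\lambda\}\in[0,1],\qquad J(\ell)=\sup_b\int_0^\infty e_\ell\,g_b .$$

The choice $b\equiv0$ gives $g_0=\mathbf 1_{[0,k]}$. Splitting a curve at $a=0$ shows that $L(\ell)\le J(\ell)+J(-\ell)$. Integrals without limits are over $[0,\infty)$.

We record one identity. Since $(a-\ell)e_\ell=-e_\ell'$ and $v\,e_\ell(k)=(1-v)e^{\ell k}\int_0^kae^{-a^2/2}da$,

$$\int_0^k(a-v\ell)\,e_\ell\,da=v+(1-v)\int_0^ka\big(e^{\ell a}-e^{\ell k}\big)e^{-a^2/2}da .\tag{8}$$

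The right side is at most $v$ for $\ell\ge0$, and strictly larger than $v$ for $\ell<0$.

*Step 1: $J(\ell)$ is attained by a nonnegative, nondecreasing $b$.*

For any 1-Lipschitz $b$, the functions $a+b(a)$ and $a-b(a)$ are nondecreasing. Both are positive at any $a\ge0$ where their product exceeds $\lambda$. So $\{a\ge0:a^2-b(a)^2\le\lambda\}$ is an interval from $0$ to some $\bar a\le\infty$. On this interval put

$$\tilde b(a)=\inf\{|b(s)|:a\le s\le\bar a\},$$

and extend $\tilde b$ as a constant beyond it. Then $\tilde b$ is nonnegative and nondecreasing. On the interval we have $a^2-\lambda\le\tilde b(a)^2\le b(a)^2$, and $\tilde b(a_2)-\tilde b(a_1)\le\int_{a_1}^{a_2}|b'|$ for $a_1<a_2$. Hence $\tilde b$ is 1-Lipschitz and $g_{\tilde b}\ge g_b$ almost everywhere.

Take a maximizing sequence $b_n$ of nonnegative, nondecreasing functions. Since $g_{b_n}\le e^{-\omega b_n(0)^2}$ and $J(\ell)>0$, the values $b_n(0)$ are bounded. Along a subsequence, $b_n\to b$ locally uniformly and $b_n'\to b'$ weakly in $L^2(e_\ell\,da)$.

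Write $h_b=e^{-\omega b^2}\mathbf 1\{a^2-b^2\le\lambda\}$. Then $\limsup h_{b_n}\le h_b$ pointwise, so $\int e_\ell(h_{b_n}-h_b)_+\to0$. The functional $u\mapsto\int e_\ell h_b\sqrt{1-u^2}$ is concave and norm continuous on $\{|u|\le1\}$, and therefore weakly upper semicontinuous. It follows that $b$ is a maximizer. From now on $b$ denotes such a maximizer and $g=g_b$.

*Step 2: the maximizer satisfies*

$$\int(a-v\ell)\,b\,e_\ell\,g\le v\,b(0).\tag{9}$$

For $\delta>0$, rotate the graph of $b$ hyperbolically:

$$a_\delta(s)=s\cosh\delta-b(s)\sinh\delta,\qquad b_\delta(s)=b(s)\cosh\delta-s\sinh\delta .$$

Then

$$a_\delta'\ge e^{-\delta},\qquad a_\delta^2-b_\delta^2=s^2-b^2,\qquad a_\delta'^2-b_\delta'^2=1-b'^2 .$$

There is a unique $s_\delta\ge0$ with $a_\delta(s_\delta)=0$, and $s_\delta=b(s_\delta)\tanh\delta=\delta\,b(0)+O(\delta^2)$. The function $b_\delta\circ a_\delta^{-1}$ is 1-Lipschitz on $[0,\infty)$, so it competes in the definition of $J(\ell)$. Because

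$$\ell a-\frac{a^2}2-\omega b^2=\omega(a^2-b^2)+\ell a-\frac{a^2}{2v},$$

substituting $a=a_\delta(s)$ gives

$$J(\ell)\ge\int_{s_\delta}^\infty e_\ell(s)\,g(s)\exp\Big\{\ell\big(a_\delta(s)-s\big)-\frac{a_\delta(s)^2-s^2}{2v}\Big\}ds .$$

For small $\delta$, the expression in braces is bounded in absolute value by a constant times $\delta(1+s^2)$. Its derivative in $\delta$ at zero is $(s-v\ell)b(s)/v$. On $[0,s_\delta]$ the integrand is at most $1+o(1)$. By dominated convergence,

$$J(\ell)\ge J(\ell)+\frac\delta v\int(s-v\ell)\,b\,e_\ell\,g-\delta\,b(0)+o(\delta).$$

This proves (9).

*Step 3: for $\ell\ge0$ the maximizer satisfies*

$$\int(a-v\ell)\,e_\ell\,g\le v.\tag{10}$$

Put $m=v\ell$. Since $b$ is nondecreasing, $(a-m)b(a)\ge(a-m)b(m)$ for all $a\ge0$, and $b(0)\le b(m)$. If $b(m)>0$, then (10) follows from (9) on dividing by $b(m)$.

If $b(m)=0$, then $b$ vanishes on $[0,m]$, and (9) forces $bg=0$ almost everywhere. But $g(a)>0$ and $b(a)=0$ together imply $a\le k$. Hence $g\le g_0$, and by maximality $g=g_0$ almost everywhere. Now (10) follows from (8).

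*Step 4: for $\ell\le0$, $J(\ell)=\int_0^ke_\ell$.*

At $\ell=0$, (10) and the definition of $v$ give $\int a\,e_0(g-g_0)\le0$. Since $0\le g\le1$, we have $(a-k)(g-g_0)\ge0$. Therefore

$$k\int e_0(g-g_0)\le\int a\,e_0(g-g_0)\le0,$$

which proves the claim at $\ell=0$. For $\ell<0$ and any 1-Lipschitz function $c$, we have $(e^{\ell a}-e^{\ell k})(g_c-g_0)\le0$. Hence

$$\int e_\ell(g_c-g_0)\le e^{\ell k}\int e_0(g_c-g_0)\le0 .$$

*Step 5: conclusion.*

$J$ is finite and convex, and hence locally Lipschitz. At a point $\ell>0$ of differentiability, $J'(\ell)=\int a\,e_\ell\,g$, because $J(\tilde\ell)\ge\int e_{\tilde\ell}\,g$ for all $\tilde\ell$, with equality at $\tilde\ell=\ell$. By (10), Step 4 and (8), for almost every $\ell>0$,

$$J'(\ell)\le v+v\ell J(\ell),\qquad J'(-\ell)>v-v\ell J(-\ell).$$

Subtracting shows that $e^{-v\ell^2/2}\{J(\ell)+J(-\ell)\}$ is strictly decreasing on $[0,\infty)$. This function is even, and its value at zero is $2\int_0^ke^{-a^2/2}da=\sqrt{2\pi}F(\lambda)$. ∎

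**Proof of Theorem 3.** Replacing $(Z,\mu,\Omega)$ by $(\Lambda^{-1}Z,\Lambda^{-1}\mu,\Lambda\Omega\Lambda)$ changes neither the products $Z_j(\Omega Z)_j$ nor $d:=\mu'\Omega\mu$, nor whether $\Omega$ is diagonal. By Lemma 1 we may therefore assume (5).

The matrix $M$ of Lemma 2 is symmetric with eigenvalues in $(-1,1)$. Put $K=I-M^2$. For $a=\frac12(I+\Omega)z$,

$$z_j(\Omega z)_j=a_j^2-(Ma)_j^2,\qquad z'\Omega z=a'Ka .$$

Put $c=\frac12K(I+\Omega)\mu$, so that $c'K^{-1}c=d$. The vector $\frac12(I+\Omega)Z$ has density

$$(2\pi)^{-q/2}(\det K)^{1/2}e^{-d/2}\exp\big\{c'a-\tfrac12\|a\|^2+\tfrac12\|Ma\|^2\big\}.$$

Let $\eta\sim N_q(0,I)$. Since $\frac12+\omega=\frac1{2v}$, the usual Gaussian linearization (the Hubbard–Stratonovich identity) gives

$$e^{\|Ma\|^2/2}=e^{-\omega\|Ma\|^2}\,E\,e^{\eta'Ma/\sqrt v}.$$

Define the random vector $\ell=c+M\eta/\sqrt v$. By Tonelli's theorem and Lemmas 2 and 3, the probability in (3) equals

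$$(2\pi)^{-q/2}(\det K)^{1/2}e^{-d/2}\,E\int\prod_jf_{\ell_j}\big(a_j,(Ma)_j\big)\,da
\;\le\;F(\lambda)^q(\det K)^{1/2}e^{-d/2}\,E\,e^{v\|\ell\|^2/2}.$$

For scalars $x$ and $|m|<1$ we have $Ee^{(x+m\eta_1)^2/2}=(1-m^2)^{-1/2}e^{x^2/(2(1-m^2))}$. Diagonalizing $M$ therefore gives

$$E\,e^{v\|\ell\|^2/2}=E\,e^{\|\sqrt v\,c+M\eta\|^2/2}=(\det K)^{-1/2}e^{vd/2}.$$

The determinants cancel and $1-v=e^{-\lambda/2}$, which proves (3).

By Lemma 3 the inequality is strict unless $\ell=0$ almost surely. That requires $c=0$ and $M=0$, so $\mu=0$ and the original $\Omega$ is diagonal. Conversely, in this case the products are independent $\chi_1^2$ variables and equality holds. ∎

**Proof of Corollary 1.** Minimize out $\alpha$, and put $\Omega=\tilde X_{(2)}'\tilde X_{(2)}$ and $Z=\hat\beta_I/\sigma\sim N(\beta/\sigma,\Omega^{-1})$. By the first order conditions, the Adaptive LASSO is zero if and only if $|Z_j(\Omega Z)_j|\le\lambda$ for all $j$. The garrote is zero if and only if $Z_j(\Omega Z)_j\le\lambda$ for all $j$. Apply Theorem 3. ∎

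**Proof of Theorem 4.** If $\rho^*=0$, then $\Omega=\sigma^2I$, which gives part 1.

Let $\rho^*\in(-2,0)$. The AR(1) autocovariances show that the variables $\nu_i=y_{t-i-1}-(1+\rho^*)y_{t-i}$, $i=1,\dots,p$, have variance $\sigma^2$ and are uncorrelated with each other and with $y_{t-1}$. Moreover,

$$\nu_i=-\Delta y_{t-i}+\rho^*\sum_{l=1}^{i-1}\Delta y_{t-l}-\rho^*y_{t-1}.$$

Let $r$ be the vector of residuals of the lagged differences on $y_{t-1}$. Then $\nu=Cr$, where $C$ is lower triangular with $-1$ on the diagonal and $\rho^*$ everywhere below it. Hence $\Omega_{11}=\sigma^2$ and $\Omega^{-1}=C'C/\sigma^2$, so $V=1+(p-1)\rho^{*2}$.

Since $Z_1$ and $(\Omega Z)_1$ have covariance one, their product is distributed as $\xi(\xi+\sqrt{V-1}\,\eta)$, with $\xi$ and $\eta$ independent standard normal. Therefore

$$\Pi_{AL}\le P\Big(\big|\xi^2+|\rho^*|\sqrt{p-1}\,\xi\eta\big|\le\lambda\Big)\to0\quad\text{if }\lambda=o(\sqrt p).$$

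On the other hand, $\Pi_t\ge F(2\log p)^p\to1$ if $\lambda\ge2\log p$. ∎
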